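# Why Can One More Objective Help or Hurt? Short Proofs for a Plateau Function

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brockhoff, Friedrich, Hebbinghaus, Klein, Neumann, and Zitzler showed that a second objective can make one plateau function either easier or harder for simple evolutionary algorithms. The (1+1) EA needs expected time $\Theta(n^3)$ on this function. Global SEMO needs expected time $O(n^2\log n)$ if the number of ones is added as an objective, and exponential time with high probability if the number of zeros is added. We give a short, self-contained proof of this result, including its versions for Global SEMO with asymmetric mutation. The cubic lower bound comes from a single potential function that covers the whole run. We also close a gap in the original analysis of the problem with two plateaus.

**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

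**General Terms:** Theory, Algorithms

**Keywords:** Multi-objective optimization, Plateaus, Drift analysis

## 1. MOTIVATION

An additional objective changes which search points an evolutionary algorithm keeps, and thereby its runtime. Brockhoff et al. [2] proved that the change can go in either direction for one and the same problem. Their example contains a short path of constant fitness, and their main result consists of a tight bound for this function and a bound for each of two extensions. A journal version appeared as [3]. We have not consulted its text, and all comparisons below refer to [2].

Most of the work lies in the tight bound $\Theta(n^3)$. For the upper bound, [2] appeals to the analysis of Jansen and Wegener [8]. For the lower bound, it first locates the point at which the algorithm enters the path. It then treats mutations of one, two, three, and more bits separately, bounds how often each kind occurs, and estimates the displacement of the resulting random walks. We know of no simpler published proof of this bound.

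General tools for such walks exist. Neumann and Witt [12] treat plateaus as random walks on graphs, following Aleliunas et al. [1]. Göbel, Kötzing, and Krejca [5] bound hitting times of martingales by applying additive drift [6] to a quadratic potential. Our process is not a martingale, since it starts off the path and its jumps are cut off at both ends of the path. Still, we borrow from both approaches. The proof rests on the following observations.

(i) Count only the ones in excess of those of the initial search point. The square of this excess has drift $O(1/n)$ throughout the run, on and off the path. This replaces all stages of the original lower bound argument.

(ii) The walk on the path has a symmetric transition matrix. Adding up its hitting time equations gives the upper bound. This is the return time argument of [1].

(iii) With the helpful objective, the largest number of ones in the population never falls, so the path needs no separate treatment. With the harmful objective, the optimum cannot be found until some mutation flips half as many bits as the initial point has zeros.

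Sec. 2 recalls the dominance relation, and Sec. 3 describes the algorithms. Sec. 4 proves the main result, that is, Theorems 1–4 of [2]. Sec. 5 proves the remaining Theorems 5 and 6 of [2]. That proof is longer than the original, because it has to replace an incorrect bound on the population size. We conclude in Sec. 6.

## 2. FOUNDATIONS

We maximize functions $f=(f_1,\dots,f_k)$ on $\{0,1\}^n$, where $n\ge2$ and $k\in\{1,2\}$. A point $x$ *weakly dominates* $y$, written $x\succeq y$, if $f_i(x)\ge f_i(y)$ for all $i$. It *dominates* $y$ if in addition $f(x)\ne f(y)$. Points that no point dominates are *Pareto optimal*, and their objective vectors form the *Pareto front*. We write $|x|_1$ and $|x|_0$ for the numbers of ones and zeros in $x$, and $\bar x$ for the bitwise complement of $x$.

A second objective can break ties of the first. On a path of constant fitness, it can thus impose a direction where there was none. The two extensions in Sec. 4 impose opposite directions.

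## 3. ALGORITHMS

ALGORITHM 1. *Global SEMO*

1. *Draw $x_0\in\{0,1\}^n$ uniformly and set $P:=\{x_0\}$.*
2. *Repeat the following step.*
   - *Draw a parent from $P$ uniformly and flip each of its bits independently with probability $1/n$, obtaining $y$.*
   - *Unless a member of $P$ dominates $y$, remove all members that $y$ weakly dominates and insert $y$.*

With one objective, $P$ holds a single point and the algorithm is the (1+1) EA. Global SEMO$_{asy}$ uses the mutation operator of Jansen and Sudholt [7] instead: each one of the parent $x$ flips with probability $1/(2|x|_1)$ and each zero with probability $1/(2|x|_0)$, independently. The *optimization time* $T$ is the number of search points created until the objective vectors of $P$ cover the Pareto front.

Two properties of the population are immediate from the selection rule.

**(P1)** Distinct members are incomparable. With two objectives, they therefore differ in each objective.

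**(P2)** Every point created so far is weakly dominated by a current member.

We also need two properties of mutation. Put $s_k:=k/(en)$ for the standard operator and $s_k:=1/8$ for the asymmetric one.

**(M1)** If the parent has $k\ge1$ zeros, then with probability at least $s_k$ one zero flips and nothing else does. The same holds for ones. Any given Hamming neighbor is created with probability at least $1/(en)$ by the standard operator and at least $1/(8n)$ by either operator.

This follows from $(1-1/n)^{n-1}\ge1/e$ and $(1-1/(2j))^j\ge1/2$.

**(M2)** The number $Z$ of flipped bits satisfies $\Pr[Z\ge d]\le e^3\,4^{-d}$ for all real $d\ge0$.

Indeed, the flip probabilities $\alpha_i$ sum to at most $1$. Hence $E[4^Z]=\prod_i(1+3\alpha_i)\le e^3$, and Markov's inequality applies.

Finally, we record the usual fitness level argument [13], in the form used for populations in [10].

LEMMA 1. *Let $r$ be an integer function on $\{0,1\}^n$ such that $x\succeq y$ implies $r(x)\ge r(y)$. For each non-maximal value $k$ of $r$, suppose that mutating any point with value $k$ increases $r$ with probability at least $q_k>0$. If $|P|\le\mu$ from some moment on, then $P$ contains a maximizer of $r$ after at most $\mu\sum_k1/q_k$ further steps in expectation.*

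**Proof.** By (P2), the largest value of $r$ in $P$ is the largest value created so far. While it equals $k$, each step increases it with probability at least $q_k/\mu$. $\square$

## 4. ONE PLATEAU AND AN ADDITIONAL OBJECTIVE

Let $p_i:=1^i0^{n-i}$, and call $\Pi:=\{p_1,\dots,p_n\}$ the *path*. The function studied in [2] is

$$\mathrm{PLATEAU}_1(x):=\begin{cases}|x|_0 & \text{if } x\notin\Pi,\\ n+1 & \text{if } x\in\Pi\setminus\{1^n\},\\ n+2 & \text{if } x=1^n.\end{cases}$$

Every point off the path has a Hamming neighbor of larger value: flip any one, or flip the first bit if the point is $0^n$. Mutation of $p_i$ by the standard operator yields $p_j$ with probability $w_{|i-j|}$, where

$$w_d:=n^{-d}(1-1/n)^{n-d}.$$

THEOREM 1. *The expected optimization time of the (1+1) EA on $\mathrm{PLATEAU}_1$ lies between $n^3/144$ and $en^3$.*

**Proof.** *Upper bound.* By Lemma 1 with $r=\min\{\mathrm{PLATEAU}_1,n+1\}$, the path is reached within $en^2$ expected steps. From then until $p_n$ is found, the index of the current point follows the Markov chain on $\{1,\dots,n\}$ with $M(i,k)=w_{|i-k|}$ for $i\ne k$ and the remaining probability on the diagonal. This chain is irreducible. Since $M$ is symmetric, its columns sum to $1$.

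Fix $j\ge2$ and let $h(i)$ be the expected time to reach $j$ from $i$, so that $h(j)=0$. Adding the equations $h(i)=1+\sum_kM(i,k)h(k)$ over all $i\ne j$ gives

$$\sum_kh(k)=n-1+\sum_k\bigl(1-M(j,k)\bigr)h(k).$$

Thus $\sum_kM(j,k)h(k)=n-1$, and in particular $h(j-1)\le(n-1)/w_1\le en(n-1)$. At most $n-1$ such passages from $j-1$ to $j$ lead to $n$. Therefore

$$E[T]\le1+en^2+en(n-1)^2\le en^3.$$

*Lower bound.* Condition on $x_0$ and let $m:=|x_0|_1$. Define the *excess* of the current point $x$ as

$$u:=\max\{|x|_1-m,\,0\}.$$

The path is never left, and a step that ends off the path cannot increase the number of ones. So $u>0$ implies $x=p_{m+u}$.

Let $x\ne1^n$ and $d\ge1$. We claim that the moves changing $u$ by $\pm d$ contribute at most $3d^2n^{-d}$ to the expected change of $u^2$ in the next step. The excess can rise by $d$ only through a move to the single point $p_{m+u+d}$, if this point exists. Its Hamming distance from $x$ is at least $d$.

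- If $d\ge u$, this move has probability at most $n^{-d}$ and raises $u^2$ by $2ud+d^2\le3d^2$. Downward moves contribute nothing positive.
- If $d<u$, then $x=p_{m+u}$ and $p_{m+u-d}$ lies on the path. The downward move has probability $w_d$, and the upward move has probability $w_d$ or $0$. Together they contribute at most $w_d\bigl((u+d)^2+(u-d)^2-2u^2\bigr)=2d^2w_d\le2d^2n^{-d}$.

This proves the claim. Hence the expected change of $u^2$ in any step is at most

$$3\sum_{d\ge1}d^2n^{-d}\le\frac3n\sum_{d\ge1}d^2\,2^{1-d}=\frac{36}{n}.$$

During the run, $u^2$ goes from $0$ to $(n-m)^2$. Its changes are bounded and $E[T]$ is finite, so summing the expected changes gives $(n-m)^2\le(36/n)\,E[T\mid x_0]$. Finally, $E[(n-m)^2]\ge(E[n-m])^2=n^2/4$. $\square$

We now turn to the two extensions

$$\mathrm{PLOM}(x):=(\mathrm{PLATEAU}_1(x),|x|_1),\qquad \mathrm{PLZM}(x):=(\mathrm{PLATEAU}_1(x),|x|_0).$$

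The speed-up on PLOM does not depend on the shape of the first objective.

THEOREM 2. *For any function $g$, the expected time until the population contains $1^n$ on the problem $(g(x),|x|_1)$ is $O(n^2\log n)$ for Global SEMO and $O(n^2)$ for Global SEMO$_{asy}$. In particular, these bounds hold for the expected optimization time on PLOM.*

**Proof.** By (P1), $|P|\le n+1$. Lemma 1 with $r(x)=|x|_1$ and (M1) bound the expected number of steps by $(n+1)\sum_{k=1}^n1/s_k$. This is $O(n^2\log n)$ and $O(n^2)$, respectively. On PLOM, the point $1^n$ dominates all others. $\square$

On PLZM, the algorithm can enter the path at a point with few zeros, but it cannot advance along the path.

THEOREM 3. *For Global SEMO and Global SEMO$_{asy}$ on PLZM and all $t\ge1$,*

$$\Pr[T\le t]\le e^3\,t\,(3/4)^n.$$

*In particular, $T>(4/3)^{n/2}$ with probability at least $1-e^3(3/4)^{n/2}$.*

**Proof.** Only $1^n$ attains the Pareto-optimal vector $(n+2,0)$, so it must enter the population. Let $z:=|x_0|_0$ and assume $z>0$. By (P2), some member always has both objectives at least $z$. It dominates every point off the path with fewer than $z$ zeros. Hence all members with fewer than $z$ zeros lie on the path.

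As long as each mutation flips fewer than $z/2$ bits, all members have more than $z/2$ zeros. To see this by induction, let a member $x$ create an offspring $y$ with $|y|_0\le z/2$. Then $z/2<|x|_0<z$, so $x$ lies on the path and $\mathrm{PLATEAU}_1(x)=n+1$. Also $|y|_0>|x|_0-z/2>0$, so $y\ne1^n$. Thus $x$ dominates $y$, and $y$ is rejected.

Consequently, $T\le t$ requires one of the first $t$ mutations to flip at least $z/2$ bits. By (M2),

$$\Pr[T\le t\mid x_0]\le e^3\,t\,2^{-z},$$

which holds trivially for $z=0$ as well. As the bits of $x_0$ are independent and uniform, $E[2^{-z}]=(3/4)^n$. $\square$

This completes the proof of the main result.

## 5. TWO PLATEAUS

Let $\mathrm{PLATEAU}_2(x):=\mathrm{PLATEAU}_1(\bar x)$ and $\mathrm{PLATEAUS}:=(\mathrm{PLATEAU}_1,\mathrm{PLATEAU}_2)$. By Theorem 1 and symmetry, the (1+1) EA needs expected time $\Theta(n^3)$ for each objective alone. The Pareto-optimal points are $1^n$ and $0^n$, with vectors $(n+2,n)$ and $(n,n+2)$.

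The proofs of Theorems 5 and 6 in [2] use that the population has at most two members once it contains a point of each plateau. This does not follow from dominance. For $n\ge4$, the points $10^{n-1}$, $01^{n-1}$, and $01^{n-2}0$ have the pairwise incomparable vectors $(n+1,1)$, $(1,n+1)$, and $(2,n-2)$. The population does shrink once $0^n$ or $1^n$ is found, and we show that this usually happens before either plateau is touched. We compare the run with one on the problem $(|x|_0,|x|_1)$, known as OneMinMax [4], and use the invariance under permutations of the bits that is familiar from unbiased black-box models [11].

THEOREM 4. *The expected optimization time on PLATEAUS is $O(n^2\log n)$ for Global SEMO and $O(n^2)$ for Global SEMO$_{asy}$.*

**Proof.** *Finishing from a given population.* Put $r(x):=|x|_0$ off the path $\Pi$ and $r(p_i):=n+i$. Each $p_{i+1}$ dominates $p_i$, so $r$ is compatible with weak dominance as required in Lemma 1. Every $x\ne1^n$ has a Hamming neighbor with larger $r$. If $|P|\le\mu$, Lemma 1 and (M1) therefore yield $1^n$ within $2n\cdot8n\cdot\mu$ expected steps. By symmetry the same holds for $0^n$, and neither point is ever lost.

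By (P1) we always have $|P|\le n+3$. So the expected remaining time is $O(n^3)$ from any population. The point $0^n$ dominates all other points off $\Pi$, and $P$ holds at most one point of $\Pi$. So $|P|\le2$ once $0^n$ is found, and likewise once $1^n$ is found. The expected remaining time is then $O(n^2)$.

*An auxiliary run.* Let $S$ consist of the points of $\Pi$ and their complements. Outside $S$, PLATEAUS equals $(|x|_0,|x|_1)$. Run the algorithm on the latter problem with the same random choices, and stop at the time $\sigma$ when it first creates $0^n$ or $1^n$. The two runs agree until a point of $S$ is created. Let $B$ be the event that this point is neither $0^n$ nor $1^n$. Then

$$E[T]\le E[\sigma]+O(n^2)+\Pr[B]\cdot O(n^3).$$

Theorem 2 bounds $E[\sigma]$ as required, so it remains to show that $\Pr[B]=O(1/n)$.

Let $D_i$ be the number of distinct points with $i$ ones created in the auxiliary run. The distribution of this run is invariant under permutations of the bits. Hence any given point with $i$ ones is created with probability $E[D_i]/\binom ni$. Invariance under complementation gives $E[D_i]=E[D_{n-i}]$. As $S$ has two points with $i$ ones for $0<i<n$,

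$$\Pr[B]\le4\sum_{1\le i\le n/2}\frac{E[D_i]}{\binom ni}.\tag{1}$$

*Counting points.* Call a step of the auxiliary run an *$i$-step* if its offspring has $i$ ones and differs from the parent. Let $\pi_{k,i}$ be the probability of this for a parent with $k$ ones, and put $c_i:=\sum_{k=1}^{n-1}\pi_{k,i}$. Let $\ell$ be the smallest number of ones in $P$. By (P2), $\ell$ never increases.

By (P1), a step is an $i$-step with probability at most $c_i/|P|$. By (M1), it lowers $\ell$ with probability at least $s_\ell/|P|\ge s_1/|P|$. Sum these conditional probabilities over the steps taken at a fixed value of $\ell$. At most one of these steps lowers $\ell$, so the expected number of $i$-steps among them is at most $c_i/s_1$. Apart from the first point with at most $i$ ones, every point counted by $D_i$ arises from an $i$-step taken while $1\le\ell\le i$. Thus

$$E[D_i]\le1+i\,c_i/s_1.$$

By (M2), $c_i\le\sum_ke^3\,4^{-|k-i|}=O(1)$, so $E[D_i]=O(in)$ for both operators. Moreover, $E[D_1]=O(1)$. For the asymmetric operator, this holds because $s_1=1/8$. For the standard operator, a $1$-step must flip at least $\max\{1,k-1\}$ of the parent's $k$ ones, so

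$$c_1\le\frac1n+\sum_{k\ge2}k\,n^{1-k}=O(1/n)=O(s_1).$$

In (1), the terms with $i=1$ and $i=2$ are therefore $O(1/n)$. The term with $i=3$ is $O(1/n^2)$, and each later term is $O\bigl(n^2/\binom n4\bigr)=O(1/n^2)$. Hence $\Pr[B]=O(1/n)$. $\square$

## 6. CONCLUSIONS

We have reproved that a second objective can make $\mathrm{PLATEAU}_1$ easier or harder, with explicit constants in the cubic and exponential bounds. The main saving comes from measuring progress relative to the initial search point. The squared excess accounts for the approach to the path, the jump onto it, and mutations of every size in one estimate. Since paths of constant fitness also occur in combinatorial problems [12], this potential may be a useful addition to the drift techniques for random walks surveyed in [9].
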